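# THE PRICE OF UNKNOWN PARAMETERS IN EXPOSURE-WEIGHTED RISK CERTIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A data budget for risk certification is useful only if a test can meet it without knowing the population. For exposure-weighted risk, the exact minimax budget is known when the test is given the mean exposure $\mu$ and the safe risk $r$. Without this information, the budget was characterized only up to a constant factor. We determine the price of the missing information up to a bounded number of exposed units. Fix the risk cap $\alpha$, the target power, and an upper bound below one on $\mu$. Put $\kappa=-\log(1-\alpha)$ and $\lambda=\log(1/\delta)$, where $\delta$ is the false-certification level. Not knowing $\mu$ costs $O(1/\mu)$ extra observations, uniformly in $r$ and $\delta$. Knowing neither parameter costs $[\log\lambda-2\log\log\lambda+O(1)]/(4\kappa\mu)$ extra observations in the worst case. An explicit certifier, valid at every sample size, attains this cost, and no valid certifier does better. Conditional binomial tests, product betting, and recent leave-one-out tests all pay at least twice the leading term.

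## 1 INTRODUCTION

A practitioner must choose a certification test before learning how a policy behaves. Two features of that behavior govern the data requirement. One is the exposure $\mu$ that the policy creates per input, such as issued labels or approved capital. The other is the fraction $r$ of that exposure that is erroneous. Neither is known in advance, and the second is the quantity being certified.

Anonymous (2026) computed the smallest worst-case budget $n^\star(\mu,r)$ for a test that is told both numbers. Their main theorem reduces the problem to a three-point experiment and solves it with a likelihood-ratio test. This test is an oracle: its statistic uses $r$, its calibration uses $\mu$, and it can violate the level at another mean exposure.

For tests that are valid at every mean, the same paper proves that the budget retains the order $\log(1/\delta)/[\mu\,\mathrm{kl}(r,\alpha)]$. The resulting bound on the *extra* data is a multiple of the whole budget, and it diverges as $r$ approaches the cap. It therefore leaves open whether the exact benchmark describes what a usable test can achieve.

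We replace this multiplicative comparison by a sharp additive one. The extra cost stays bounded near the cap. The difficult populations are instead those with very few errors, and handling them optimally requires a new test.

Our contributions are:

- **The exact benchmark without the oracle.** An unknown mean adds $O(1/\mu)$ observations to $n^\star$. When both parameters are unknown, we determine the worst-case addition, with upper and lower bounds that differ by $O(1/\mu)$ (Section 4).
- **A separation from existing tests.** Every test that keeps its level conditionally on the exposures pays at least twice the optimal leading term (Section 4.1).
- **An optimal certifier.** Our test shares its error budget among neighboring values of the retained count. It uses only $n$, $\alpha$, and $\delta$. On each fixed population, it also attains the evidence rate of the best constant bet (Section 5).

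## 2 Related Work

The closest work is Anonymous (2026), which builds on the mean-preserving randomization of Schlag (2007). We use its reduction and its order bounds, stated in Lemma 1. That paper also shows, with one observation, that validity at every mean can strictly reduce power.

Tests of a scalar bounded mean apply to exposure risk after centering. They include product betting (Waudby-Smith & Ramdas, 2024) and the leave-one-out tests of Zhu & Duchi (2026). Ming et al. (2026) prove first-order efficiency of Gaffke's interval in several regimes. Orabona (2026) gives an admissible test with exact size and the best worst-case power at a given scalar mean. That criterion does not fix mean exposure and risk separately, and Theorem 3 shows that this test does not attain the optimal cost here.

Comparing tests by a difference of sample sizes is the deficiency approach of Hodges & Lehmann (1970). Kallenberg (1978) obtains logarithmic deficiency bounds for likelihood-ratio tests in exponential families at fixed alternatives. Our criterion is uniform over alternatives, and its value is decided by risks that approach zero as $\delta\downarrow0$. Unconditional tests have long been used to improve discrete conditional tests (Boschloo, 1970; Lloyd, 2008). We determine the largest improvement of this kind under our criterion.

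Several proof ideas have classical sources. The expansion of the oracle budget follows Strassen (1962); see also Lungu & Kontoyiannis (2024). Near the cap, we use the binomial inequalities of Alfers & Dinges (1984), as proved by Zubkov & Serov (2012). We also use the principle that moving an optimal boundary has only a quadratic cost (Bickel et al., 1981). Our lower bound counts distinguishable alternatives, as in universal coding (Rissanen, 1984).

## 3 Budgets With Unknown Parameters

We first recall the model and its oracle budget, and then define the cost that we study.

Observations are i.i.d. pairs $(e,L)\in[0,1]^2$ of exposure and loss per exposed unit, with $L=0$ when $e=0$. The class $\mathcal P_{\nu,q}$ contains all laws with $\mathbb Ee=\nu>0$ and $\mathbb E[eL]=\nu q$. A *certifier* $\phi=(\phi_n)$ assigns a certification probability to each sample of each size. It is *valid* if $\mathbb E_P\phi_n\le\delta$ for all $n$ and all $P\in\mathcal P_{\nu,q}$ with $\nu\in(0,1]$ and $q\ge\alpha$. For $0\le r<\alpha$, its budget is

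$$n_\phi(\mu,r)=\min\Big\{n_0:\ \inf_{P\in\mathcal P_{\mu,r}}\mathbb E_P\phi_n\ge1-\beta\ \text{ for all }n\ge n_0\Big\}.$$

The oracle budget $n^\star(\mu,r)$ is the least $n$ at which some test has this worst-case power and has level $\delta$ at the single mean $\nu=\mu$. Requiring level $\delta$ at every mean defines $n^\star_{\rm all}(\mu,r)$. Thus $n^\star\le n^\star_{\rm all}\le n_\phi$ for valid $\phi$.

Throughout, $\alpha,\beta\in(0,1)$ are fixed, $0<\delta\le(1-\beta)/3$, and

$$\lambda=\log(1/\delta),\qquad \kappa=-\log(1-\alpha),\qquad \omega=\sqrt\lambda/\log\lambda .$$

Write $\mathrm{kl}$ for binary relative entropy. Let $w_\nu$ and $f_{m,q}$ be the mass functions of $\mathrm{Bin}(n,\nu)$ and $\mathrm{Bin}(m,q)$. Put $f_m=f_{m,\alpha}$, with distribution function $F_m$. The law $Q_{\nu,q}\in\mathcal P_{\nu,q}$ gives masses $1-\nu$, $\nu(1-q)$, $\nu q$ to $(0,0)$, $(1,0)$, $(1,1)$.

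**Lemma 1** (Anonymous, 2026, Lemma 1 and Theorems 2, 8, 9).

1. *Replacing $(e,L)$ by these three points with probabilities $1-e$, $e(1-L)$, $eL$ maps every law in $\mathcal P_{\nu,q}$ to $Q_{\nu,q}$. The resulting retained count $N$ and error count $K$ satisfy $N\sim\mathrm{Bin}(n,\nu)$ and $K\mid N\sim\mathrm{Bin}(N,q)$.*
2. *$n^\star(\mu,r)$ is the least $n$ at which a test of $Q_{\mu,\alpha}^{\otimes n}$ against $Q_{\mu,r}^{\otimes n}$ has size at most $\delta$ and power at least $1-\beta$.*
3. *There are $c,C>0$, depending only on $\alpha,\beta$, such that $\mu n^\star\ge c\lambda/\mathrm{kl}(r,\alpha)$, and the test $\mathbf 1\{F_N(K)\le\delta\}$ has power at least $1-\beta$ whenever $n\mu\ge C\lambda/\mathrm{kl}(r,\alpha)$.*

An observation supplies $\mu$ retained units on average, so we measure extra data in these units. For a fixed $\bar\mu\in(0,1)$, the *excess* of a certifier is

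$$\mathcal R(\phi)=\sup_{0<\mu\le\bar\mu,\ 0\le r<\alpha}\ \mu\,\big[n_\phi(\mu,r)-n^\star(\mu,r)\big].$$

The bound $\bar\mu$ restricts only the power comparison. Validity is always required at every mean.

## 4 The Sharp Cost of Removing the Oracle

The main theorem separates two situations. In the first, the test is designed for a risk $r$ but does not know $\mu$. In the second, one test must serve all pairs $(\mu,r)$.

**Theorem 2** (Price of unknown parameters). *There is $C=C(\alpha,\beta,\bar\mu)$ such that the following hold for every $0<\delta\le(1-\beta)/3$.*

*(a) For each $r\in[0,\alpha)$, one valid certifier satisfies $n_\phi(\mu,r)\le n^\star(\mu,r)+C/\mu$ for all $\mu\le\bar\mu$. In particular, $n^\star\le n^\star_{\rm all}\le n^\star+C/\mu$.*

*(b) The certifier $\phi^{\rm sh}$ of Section 5, which depends only on $n,\alpha,\delta$, is valid. For all $\mu\le\bar\mu$ and $0\le r<\alpha$, with $1/0=\infty$,*

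$$n_{\phi^{\rm sh}}(\mu,r)\le n^\star(\mu,r)+\frac1\mu\left[\frac{1}{2\kappa}\log\min\Big\{\frac1r,\ \omega\Big\}+C\right].$$

*(c) Every valid certifier has $\mathcal R(\phi)\ge(2\kappa)^{-1}\log\omega-C$.*

*Consequently,*

$$\inf_{\phi\ \rm valid}\mathcal R(\phi)=\frac{\log\lambda-2\log\log\lambda}{4\kappa}+O(1).$$

The margin $\alpha-r$ does not enter these bounds, although $n^\star$ grows like $(\alpha-r)^{-2}$. At any fixed $r>0$, the extra cost in (b) also stays bounded as $\delta\downarrow0$.

The quantity $\omega$ arises as follows. Near zero risk, $N$ fluctuates on the scale $\sqrt\lambda$, and one error cancels the evidence of order $\log\lambda$ correct units. A single null population therefore meets the certification boundary at order $\omega$ error counts. This range contains order $\sqrt\omega$ distinguishable risks, which must share one error budget. Appendices A–C prove the upper bounds, and Appendix D proves the lower bound.

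The factor $1/\mu$ in (a) cannot be removed in general. Letting $\nu\downarrow0$ shows that a valid test certifies an unexposed sample with probability at most $\delta$. Its power at $Q_{\mu,0}$ is thus at most $1-(1-\delta)(1-\mu)^n$. The oracle has power one once $(1-\mu\alpha)^n\le\delta$. At $r=0$, it follows that

$$\liminf_{\mu\downarrow0}\mu(n^\star_{\rm all}-n^\star)\ge\log\frac{1-\delta}{\beta}-\frac\lambda\alpha ,$$

which is positive for small $\beta$.

### 4.1 CONDITIONAL TESTS PAY TWICE THE OPTIMAL COST

We next place existing tests on the same scale. Call a certifier *conditionally valid* if, under $Q_{\nu,\alpha}^{\otimes n}$, it has level $\delta$ given $(e_1,\dots,e_n)$. Given the exposures, the variables $Z_i=e_i(\alpha-L_i)$ are independent and centered. Hence any test with level $\delta$ for all independent centered $Z_i\in[\alpha-1,\alpha]$ is conditionally valid. This covers product betting and the tests of Zhu & Duchi (2026) and Orabona (2026).

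The sampling test of Anonymous (2026) is also conditionally valid. So is its randomized version $\chi_\delta$, where

$$\chi_d(m,k)=\min\big\{1,\ [d-F_m(k-1)]_+/f_m(k)\big\}.$$

Given $N=m$, the rule $\chi_d$ has size exactly $d$ and is most powerful against every $r<\alpha$. Its power is therefore nondecreasing in $m$, in $n$, and in $d$.

**Theorem 3** (Price of conditioning). *There is $C=C(\alpha,\beta,\bar\mu)$ such that every conditionally valid certifier has $\mathcal R(\phi)\ge(2\kappa)^{-1}\log\lambda-C$, while $\mathcal R(\chi_\delta)\le(2\kappa)^{-1}\log\lambda+C$.*

Appendices C.3 and D.2 give the proof. Table 1 summarizes the comparison.

Table 1: Worst-case extra retained units relative to the exact oracle budget.

| Certifier | Extra units |
|---|---|
| Bound of Anonymous (2026) | $O(\lambda/\mathrm{kl}(r,\alpha))$ |
| Best conditionally valid certifier | $\log\lambda/(2\kappa)+O(1)$ |
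| Best valid certifier, $\mu$ and $r$ unknown | $(\log\lambda-2\log\log\lambda)/(4\kappa)+O(1)$ |
| Best valid certifier, only $\mu$ unknown | $O(1)$ |

## 5 Sharing the Level Across Retained Counts

By Theorem 3, an optimal test must exceed level $\delta$ at some values of $N$ when $\delta$ is small. We pay for this at neighboring values, in a way that works for every mean exposure.

### 5.1 CONSTRUCTION AND VALIDITY

Put $h_m=\lfloor\sqrt{\min(m,n-m)/2}\rfloor$.

**Lemma 4** (Neighboring counts). *For every $\nu\in(0,1]$ and $0\le m\le n$,*
$$(1+h_m)\,w_\nu(m)\le\sum_{|j-m|\le h_m}w_\nu(j).$$

*Proof.* For $1\le i\le h_m$,

$$\frac{\binom n{m+i}\binom n{m-i}}{\binom nm^2}=\prod_{l=1}^i\Big(1-\frac{2l-1}{m+l}\Big)\Big(1-\frac{2l-1}{n-m+l}\Big)\ge\Big(1-\frac{i^2}m\Big)\Big(1-\frac{i^2}{n-m}\Big)\ge\frac14 .$$

Thus $w_\nu(m+i)+w_\nu(m-i)\ge2\sqrt{w_\nu(m+i)w_\nu(m-i)}\ge w_\nu(m)$. Sum over $i$ and add $w_\nu(m)$. □

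Let $T(m,k)=m\,\mathrm{kl}(k/m,\alpha)$, with $T(0,0)=0$. For a threshold $\gamma$, define a set of count pairs and its *charge* at count $j$:

$$B_\gamma=\big\{(m,k):\ 1\le m\le\min(n,2\lambda/\kappa),\ \ 0\le k\le\min(\alpha m,\lambda/\omega),\ \ T(m,k)\ge\gamma\big\},$$

$$\rho_\gamma(j)=\sum_{(m,k)\in B_\gamma:\ |m-j|\le h_m}\frac{f_m(k)}{1+h_m}.$$

Let $\gamma_n$ be the least nonnegative integer with $\max_j\rho_{\gamma_n}(j)\le\delta/2$. It exists because $B_\gamma$ is eventually empty, and it does not depend on the data. For $n\ge1$, put $\delta_n=\delta-\delta/(4n)$ and

$$\psi_n(m,k)=\max\big\{\mathbf 1_{B_{\gamma_n}}(m,k),\ \chi_{\delta_n-\rho_{\gamma_n}(m)}(m,k)\big\},\qquad \mathcal E_n=(1-\alpha)\int_0^{1/(1-\alpha)}\prod_{i=1}^n(1+vZ_i)\,dv .$$

The *level-sharing certifier* $\phi^{\rm sh}$ certifies if $\mathcal E_n\ge4n/\delta$. Otherwise it draws the counts of Lemma 1 and certifies with probability $\psi_n(N,K)$. It does not certify at $n=0$. The mixture $\mathcal E_n$, in the style of Cover (1991), is needed only for Theorem 6(b).

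**Proposition 5** (Finite-sample validity). *The certifier $\phi^{\rm sh}$ is valid.*

*Proof.* Take $P\in\mathcal P_{\nu,q}$ with $q\ge\alpha$. For $k\le\alpha m$ we have $f_{m,q}(k)\le f_m(k)$. Lemma 4 then gives

$$\Pr\{(N,K)\in B_{\gamma_n}\}\le\sum_{(m,k)\in B_{\gamma_n}}w_\nu(m)f_m(k)\le\mathbb E\rho_{\gamma_n}(N).$$

The conditional test contributes at most $\delta_n-\mathbb E\rho_{\gamma_n}(N)$. Finally, $\mathcal E_n\ge0$ has mean at most one because $\mathbb EZ_i\le0$, so it contributes at most $\delta/(4n)$. These bounds sum to $\delta$. □

### 5.2 LARGE MEANS AND FAVORABLE POPULATIONS

The same certifier has a guarantee without the bound $\bar\mu$, and it can use structure that the counts discard. Following Anonymous (2026), let $G(P)=\sup_{0\le v<1/(1-\alpha)}\mathbb E_P\log(1+vZ)$. This is positive when $P$ has risk below $\alpha$.

**Theorem 6** (All means and individual populations).

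*(a) There is $C=C(\alpha,\beta)$ with $n_{\phi^{\rm sh}}(\mu,r)\le n^\star(\mu,r)+C(\log\lambda)/\mu$ for all $\mu\in(0,1]$ and $0\le r<\alpha$.*

*(b) Fix $P$ with risk below $\alpha$, and fix $\varepsilon>0$. As $\delta\downarrow0$, the power of $\phi^{\rm sh}$ at $P$ tends to one uniformly over $n\ge(1+\varepsilon)\lambda/G(P)$.*

Appendix C.4 gives the proof. Together with Theorem 2(c), part (a) shows that the optimal excess over the entire parameter space has order $\log\log(1/\delta)$ as $\delta\downarrow0$.

## 6 Discussion and Conclusion

The three-point budget remains accurate when the oracle is removed. A single valid test comes within $O(\log\log(1/\delta))$ retained units of it, however small the safety margin. The unavoidable part of this cost comes from nearly error-free policies, and conditioning on exposure doubles its leading term.

These are results about statistical limits. The additive constants are not evaluated, and the separation in Table 1 grows slowly, so we claim no numerical gain at conventional levels. When $\mu$ may approach one, we determine the order of the excess but not its coefficient. Level sharing also uses the i.i.d. assumption through the binomial law of $N$. If the exposure distribution may change arbitrarily between observations, conditional validity is necessary and Theorem 3 applies.

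## A NOTATION AND INITIAL REDUCTIONS

This appendix collects elementary bounds and divides the parameter space. Positive constants $c,C$, which may change between lines, and all implied constants depend only on $\alpha,\beta,\bar\mu$. Probabilities are under $Q_{\mu,r}$ unless a subscript indicates otherwise, and $\Phi$ is the standard normal distribution function. Put

$$M=n\mu,\quad M^\star=n^\star\mu,\quad D=\mathrm{kl}(r,\alpha),\quad a=\log\frac{1-r}{1-\alpha},\quad b=\log\frac{\alpha(1-r)}{r(1-\alpha)}.$$

For every $\nu$, the log likelihood ratio of $Q_{\nu,r}^{\otimes n}$ to $Q_{\nu,\alpha}^{\otimes n}$ is $S_n=aN-bK$. At $r=0$, this means $\kappa N$ if $K=0$ and $-\infty$ otherwise. Under $Q_{\mu,r}$, it is an i.i.d. sum with mean $MD$ and variance $MW$, where

$$W=r(1-r)b^2+(1-\mu)D^2$$

and the first term is zero at $r=0$. We use the following facts:

$$S_n=T(N,K)-N\,\mathrm{kl}(K/N,r),\qquad F_N(K)\le e^{-S_n},\tag{1}$$

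$$f_{m,q}(k)\le C(k+1)^{-1/2}e^{-m\,\mathrm{kl}(k/m,q)}\qquad\text{for }k\le(1+\alpha)m/2,\tag{2}$$

$$1-\beta\le\Pr(S_{n^\star}\ge x)+e^{x-\lambda}\qquad\text{for all }x.\tag{3}$$

The identity in (1) is algebraic. The inequality in (1) is Markov's inequality given $N$, since the likelihood ratio is nonincreasing in $K$. Stirling's formula gives (2). For (3), split the oracle's power at $S_{n^\star}=x$ and change measure on the lower part.

By Lemma 1, the worst-case power of $\phi^{\rm sh}$ on $\mathcal P_{\mu,r}$ is at least $\mathbb E\psi_n$. Since $h_m\le m$, the construction gives

$$\psi_n\ge\chi_{\delta/4},\qquad \psi_n(m,k)=\chi_{\delta_n}(m,k)\quad\text{for }m>4\lambda/\kappa.\tag{4}$$

Lemma 1 also gives $M^\star\asymp\lambda/D$ and $\mu n_{\chi_{\delta/4}}\le CM^\star$. When $M^\star$ is below a fixed constant, all our additive upper bounds therefore hold, with $\chi_\delta$ serving for Theorem 2(a). **We may thus assume that $M^\star$ exceeds any prescribed constant.**

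Finally, use Lemma 1 to fix $\bar r\in[\alpha/2,\alpha)$, depending only on $\alpha,\beta$, such that $M^\star\ge8\lambda/\kappa$ whenever $r\ge\bar r$. Appendix B treats $r\ge\bar r$, and Appendix C treats $r\le\bar r$.

## B RISKS NEAR THE CAP

Near the cap, the conditional boundary is almost a likelihood-ratio boundary. We bound the loss caused by the difference and show that boundedly many extra units repay it. Constants in this appendix do not depend on $\bar\mu$.

**Proposition 7.** *There are constants $A,M_0$ such that, if $\mu\in(0,1]$, $r\in[\alpha/2,\alpha)$, $M^\star\ge M_0$, and $n\ge n^\star+A/\mu$, then $\mathbb E\chi_{\delta_n}\ge1-\beta+4/M$.*

*Proof.* In this range, $b\le C$ and $D\asymp W\asymp b^2$. Each summand of $S_n$ is bounded by $b$ in absolute value and is nonzero with probability $\mu$. The Berry–Esseen error for $j$ summands is therefore at most $C/\sqrt{j\mu}$. Lemma 1 gives $b\sqrt M\ge c$.

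We will choose a constant $H$, then $A$, then $M_0$. The constants $c,C$ below do not depend on these choices. By monotonicity, it suffices to take $n=n^\star+\lceil A/\mu\rceil$. Suppose the claim fails. By continuity there is $d\in[\delta_n,1)$ with

$$\mathbb E\chi_d=1-\beta+4/M\le1-\beta/2 .$$

Put $u=\Phi^{-1}(d)$.

*Step 1: locating the conditional boundary.* Let $s(q)=\operatorname{sgn}(q-\alpha)\sqrt{2\,\mathrm{kl}(q,\alpha)}$. This function is smooth on $(0,1)$, with positive derivative. The theorem of Zubkov & Serov (2012) gives

$$F_m(k-1)\le\Phi\big(\sqrt m\,s(k/m)\big)\le F_m(k),\qquad1\le k\le m-1 .$$

For $2\le k\le m-2$, it follows that

$$\chi_d(m,k)=1\ \text{ if }\sqrt m\,s\Big(\frac{k+1}m\Big)\le u,\qquad \chi_d(m,k)=0\ \text{ if }\sqrt m\,s\Big(\frac{k-1}m\Big)\ge u.\tag{5}$$

By Chebyshev's inequality, $|N-M|$ and $|K-Mr|$ are both at most $C\sqrt M$, except with probability less than $\min(\beta/2,1-\beta)$. When both bounds hold, the two statistics in (5) equal $\sqrt M s(r)+O(1)$. Since the power lies in $[1-\beta,1-\beta/2]$, we must have

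$$u=\sqrt M\,s(r)+O(1),\qquad\text{and in particular}\quad u\le C.$$

Fix a small constant $\varepsilon>0$. For real $m$ with $|m-M|\le\varepsilon M$, put

$$\zeta=|m-M|/\sqrt M,\qquad q(m)=s^{-1}(u/\sqrt m),\qquad x(m)=m\,q(m).$$

For small $\varepsilon$ and large $M$, these are well defined, and $q(m)=r+O((1+\zeta)/\sqrt M)$. Differentiation gives $x'(m)=\sigma(q(m))$, where $\sigma(q)=q-s(q)/[2s'(q)]$ is smooth. Since $s(r)^2=2D$ and $s(r)s'(r)=-b$, we have $\sigma(r)=r+D/b=a/b$. The line $y(m)=x(M)+(a/b)(m-M)$ therefore satisfies

$$|x(m)-y(m)|\le C\zeta(1+\zeta).\tag{6}$$

Put $t=aM-bx(M)$, so that $S_n-t=b[y(N)-K]$. Then

$$t=MD+O(b\sqrt M),\qquad t=\frac{u^2}2-M\,\mathrm{kl}(q(M),r)\le\frac{u^2}2,\qquad e^td\le e^{u^2/2}\Phi(u)\le C.\tag{7}$$

*Step 2: the loss from conditioning.* For a test $\psi$ of the three-point sample, define $\mathcal L(\psi)=\mathbb E\psi-e^t\,\mathbb E_{\mu,\alpha}\psi$. Let $\tau_j=\mathbf 1\{S_j>t\}$. For any test based on the first $j$ observations,

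$$\mathcal L(\tau_j)-\mathcal L(\psi)=\mathbb E\big[\,|1-e^{t-S_j}|\,|\tau_j-\psi|\,\big]\ge0.\tag{8}$$

Apply this with $j=n$ and $\psi=\chi_d$, and condition on $N=m$.

Suppose first that $|m-M|\le\varepsilon M$. By (5) and monotonicity in $k$, the tests can disagree only when

$$\min\{x(m)-1,\,y(m)\}\le k\le\max\{x(m)+1,\,y(m)\}.$$

For small $\varepsilon$ and large $M$, these counts have $k/m\in[\alpha/4,(1+\alpha)/2]$. By (6), there are at most $C(1+\zeta^2)$ of them, and each has $|S_n-t|\le Cb(1+\zeta^2)$. A disagreeing count contributes at most

$$|f_{m,r}(k)-e^tf_m(k)|\le|S_n-t|\,\max\{f_{m,r}(k),\,e^tf_m(k)\}.$$

We claim that the maximum is at most $C/\sqrt M$. If $S_n>t$, the maximum is $f_{m,r}(k)$ and (2) applies. If $S_n\le t$, disagreement forces $k<x(m)+1$, and by (2) it suffices to show $t-T(m,k)\le C$. For $u>0$, this follows from $t\le u^2/2\le C$. For $u\le0$, the function $T(m,\cdot)$ decreases on $[0,x(m)]$ to $u^2/2$ and has bounded derivative on $[x(m),x(m)+1]$. Hence $T(m,k)\ge u^2/2-C\ge t-C$.

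The conditional contribution to (8) is thus at most $Cb(1+\zeta^2)^2/\sqrt M$.

For any other $m$, the conditional contribution is at most $1+e^td\le C$. These values of $N$ have total probability at most $C/M$. Since $\mathbb E(N-M)^4\le4M^2$ and $1/M\le Cb/\sqrt M$, averaging gives

$$\mathcal L(\tau_n)-\mathcal L(\chi_d)\le Cb/\sqrt M.\tag{9}$$

*Step 3: the gain from extra observations.* Apply (8) with $j=n$ and $\psi=\tau_{n^\star}$. Independence gives

$$\mathcal L(\tau_n)-\mathcal L(\tau_{n^\star})\ge(1-e^{-b})\,\Pr(t-Hb<S_{n^\star}\le t)\,\Pr\big(S_n-S_{n^\star}\ge(H+1)b\big).$$

The increment $S_n-S_{n^\star}$ has positive mean, variance at least $cAb^2$, and Berry–Esseen error at most $C/\sqrt A$. The last probability is therefore at least $1/4$ when $A$ is large in terms of $H$.

If $M_0\ge(A+H+1)^2$, then (7) places $[t-Hb,t]$ within $C$ standard deviations of $\mathbb ES_{n^\star}$. Berry–Esseen bounds the first probability below by $(cH-C)/\sqrt M$. Thus

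$$\mathcal L(\tau_n)-\mathcal L(\tau_{n^\star})\ge(cH-C)\,b/\sqrt M.\tag{10}$$

*Step 4: comparison with the oracle.* We have $\delta\le d(1+1/M)$. Applying (8) to the oracle test and using (7) gives

$$\mathcal L(\tau_{n^\star})\ge1-\beta-e^t\delta\ge1-\beta-e^td-C/M.$$

On the other hand, $\mathcal L(\chi_d)=1-\beta+4/M-e^td$. With (9) and (10), this yields $(cH-C)\,b\sqrt M\le C$. Since $b\sqrt M\ge c$, a large constant $H$ gives a contradiction. □

For $r\ge\bar r$, Chebyshev's inequality gives $\Pr(N\le4\lambda/\kappa)\le\Pr(N\le M/2)\le4/M$. By (4) and Proposition 7, both $\phi^{\rm sh}$ and $\chi_\delta$ have budget at most $n^\star+C/\mu$. This proves all our additive upper bounds for $r\ge\bar r$, at every $\mu\in(0,1]$.

## C RISKS AWAY FROM THE CAP

We now take $r\le\bar r$. Then $D\asymp1$ and $M^\star\asymp\lambda$, so we may assume that $\lambda$ is large. Until Appendix C.4, we also take $\mu\le\bar\mu$. Put $\lambda_0=\lambda-\frac12\log\lambda$, and define $\eta>0$ by $1+3\eta=1/\bar\mu$.

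### C.1 THE ORACLE BUDGET AND AN UNKNOWN MEAN

We first locate $M^\star$ up to a constant. For means bounded away from one, $W\asymp1$. A summand of $S_n$ has third absolute moment at most $\mu[\kappa^3+r\log^3(\alpha/r)]\le C\mu$. The Berry–Esseen error is therefore $O(M^{-1/2})$, uniformly down to $r=0$.

Let $z=\Phi^{-1}(1-\beta)$ and $g(M)=MD-z\sqrt{MW}$. We obtain

$$\sup_x\Pr(x\le S_n\le x+1)\le C/\sqrt M.\tag{11}$$

Moreover, for each constant $H\ge0$ there is $C_H$ such that, for large $M$,

$$\Pr\big(S_n\ge g(M)-C_H\big)\ge1-\beta+\frac H{\sqrt M},\qquad\Pr\big(S_n\ge g(M)+C_H\big)\le1-\beta-\frac H{\sqrt M}.\tag{12}$$

With $\mu,r$ fixed, $g'(M)=D+O(M^{-1/2})$.

**Lemma 8.** *There is a constant $C_1$ such that $\mathbf 1\{S_n\ge\lambda_0+C_1\}$ has level $\delta$ at every mean whenever $n\ge(1+2\eta)\lambda/D$. All $n\ge n^\star-1$ satisfy this condition, and*

$$g(M)=\lambda_0+D(M-M^\star)+O(1)\qquad\text{for }|M-M^\star|\le\sqrt\lambda.\tag{13}$$

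*Proof.* Let $x\in[\lambda-\log\lambda,\lambda]$. The test $\mathbf 1\{S_n\ge x\}$ is nonincreasing in $K$, so its size at mean $\nu$ is

$$\Pr\nolimits_{\nu,\alpha}(S_n\ge x)=\mathbb E_{\nu,r}\big[e^{-S_n};\,S_n\ge x\big].$$

If $\lambda/2\le n\nu D\le(1+\eta)\lambda$, then $\nu\le(1+\eta)/(1+2\eta)$. We can apply (11) at mean $\nu$ and sum over unit intervals. The size is at most $Ce^{-x}/\sqrt\lambda$.

For other $\nu$, the interval $[x,x+\log\lambda]$ lies at distance at least $c\max(\lambda,n\nu)$ from the mean $n\nu D$. The variance is at most $Cn\nu$, so the interval has probability at most $C/\lambda$ under $Q_{\nu,r}$. Values above the interval contribute at most $e^{-x}/\lambda$. The same size bound follows, and it is at most $\delta$ for $x=\lambda_0+C_1$ with $C_1$ large.

Next, combine (3) with the second inequality in (12), taking $H=1$. This gives $g(M^\star)\ge\lambda_0-C$. In particular $M^\star D\ge\lambda-C\sqrt\lambda$, so $n^\star-1\ge(1+2\eta)\lambda/D$.

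The test above thus has level $\delta$ at $n^\star-1$, where its power must be below $1-\beta$. By (12), $g(M^\star-\mu)\le\lambda_0+C$. Hence $g(M^\star)=\lambda_0+O(1)$, and the estimate of $g'$ gives (13). □

*Proof of Theorem 2(a).* Use the test of Lemma 8 when $n\ge(1+2\eta)\lambda/D$, and do not certify otherwise. This valid rule does not involve $\mu$. Since $g$ is increasing for $M\ge M^\star$, (12) and (13) give power at least $1-\beta$ for every $M\ge M^\star+C$. The cases of bounded $\lambda$ and of $r\ge\bar r$ were settled with $\chi_\delta$ in Appendices A and B. □

### C.2 THE THRESHOLD OBTAINED BY SHARING

The next lemma shows how far sharing lowers the evidence threshold.

**Lemma 9.** *If $n\ge(1+2\eta)\lambda/\kappa$, then $\gamma_n\le\lambda_0+\frac12\log\omega+C$.*

*Proof.* Take $\gamma\in[\lambda-\log\lambda,\lambda]$. On $B_\gamma$ we have $T\le\kappa m$, so $B_\gamma$ lies in the rectangle $\lambda/(2\kappa)\le m\le2\lambda/\kappa$, $0\le k\le\lambda/\omega$. Throughout this rectangle, $k/m\le2\kappa/\omega$. Hence $T=(\kappa-o(1))m$ as $\lambda\to\infty$, and

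$$\partial_mT=\log\frac{1-k/m}{1-\alpha}\in[\kappa/2,\kappa],\qquad-\partial_kT=\log\frac{\alpha(m-k)}{(1-\alpha)k}\ge\tfrac13\log\lambda.\tag{14}$$

Fix $j$. There are at most $C\lambda^2$ pairs in the rectangle. By (2), those with $T>\gamma+3\log\lambda$ add at most $Ce^{-\gamma}/\lambda$ to $\rho_\gamma(j)$.

Each remaining pair has $m=(1+o(1))\lambda/\kappa$. The assumption on $n$ then gives $h_m\asymp\sqrt\lambda$. If two such pairs $(m,k)$ and $(m',k')$ both charge $j$, then $|m-m'|\le C\sqrt\lambda$. By (14),

$$\tfrac13|k-k'|\log\lambda\le3\log\lambda+C\sqrt\lambda .$$

At most $C\omega$ values of $k$ therefore occur. For each of them, (14) bounds the sum of $e^{-T(m,k)}$ over the relevant $m$ by $Ce^{-\gamma}$. Using (2), we conclude that

$$\rho_\gamma(j)\le\frac{Ce^{-\gamma}}{\lambda}+\frac{Ce^{-\gamma}}{\sqrt\lambda}\sum_{0\le k\le C\omega}\frac1{\sqrt{k+1}}\le Ce^{-\gamma}\sqrt{\omega/\lambda}.$$

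This is at most $\delta/2$ at $\gamma=\lceil\lambda_0+\frac12\log\omega+C\rceil$ for a suitable $C$. For large $\lambda$, this integer lies in $[\lambda-\log\lambda,\lambda]$. □

### C.3 POWER WITHOUT EITHER PARAMETER

We now convert evidence thresholds into budgets.

*Proof of Theorem 2(b) and the upper bound in Theorem 3.* Let $0\le M-M^\star\le\sqrt\lambda$. Suppose that, outside an event of probability $O(M^{-1/2})$, a test certifies whenever $S_n\ge\lambda_0+\Delta$. By (12) and (13), it has power at least $1-\beta$ as soon as

$$M-M^\star\ge\Delta/D+C.\tag{15}$$

We verify this hypothesis in three cases.

*(i) Any $r\le\bar r$.* By (1), $\chi_{\delta/4}$ certifies when $S_n\ge\lambda+\log4$. We may take $\Delta=\frac12\log\lambda+C$. Its power is nondecreasing in $n$, so by (4) this also settles every $M>M^\star+\sqrt\lambda$ for both certifiers.

*(ii) $\lambda^{-1/2}\le r\le\bar r$.* Put $\bar q=(\bar r+\alpha)/2$. By Chebyshev's inequality, $Mr/2\le K\le\bar qN$ except with probability at most $4/(Mr)+C/M=O(M^{-1/2})$. For $1\le k\le\bar qm$,

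$$\frac{f_m(k-1)}{f_m(k)}\le\frac{\bar q(1-\alpha)}{(1-\bar q)\alpha}<1 .$$

Outside the exceptional event, (1) and (2) thus give $F_N(K)\le Cf_N(K)\le Ce^{-S_n}/\sqrt{\lambda r}$. For $\chi_{\delta/4}$, we may take $\Delta=\frac12\log(1/r)+C$.

*(iii) $r\le\kappa/(4\omega)$.* Here $M=(1+o(1))\lambda/\kappa$ and $Mr\le\lambda/(2\omega)$. By Chebyshev's inequality, the bounds

$$\lambda/(2\kappa)\le N\le2\lambda/\kappa,\qquad K\le\lambda/\omega\le\alpha N$$

fail with probability $O(\omega/\lambda)=O(M^{-1/2})$. When they hold, $S_n\ge\gamma_n$ implies $(N,K)\in B_{\gamma_n}$, by (1). Lemma 8 and $D\le\kappa$ verify the hypothesis of Lemma 9. For $\psi_n$, we may therefore take $\Delta=\frac12\log\omega+C$.

For $\psi_n$, use (iii) when it applies and (ii) otherwise. These cases cover all $r\le\bar r$, since $\kappa/(4\omega)\ge\lambda^{-1/2}$ for large $\lambda$. In both cases, $\Delta\le\frac12\log\min(1/r,\omega)+C$.

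For $\chi_\delta$, use (i) when $r<\lambda^{-1/2}$ and (ii) otherwise. Then $\Delta\le\frac12\log\lambda+C$.

It remains to replace $D$ by $\kappa$ in (15). They agree at $r=0$. For $r>0$,

$$0\le\kappa-D\le Cr\,[1+\log(1/r)].\tag{16}$$

Each choice just made has $\Delta\le C[1+\log(1/r)]$. Since $r[1+\log(1/r)]^2$ is bounded, $\Delta/D\le\Delta/\kappa+C$. □

### C.4 MEANS CLOSE TO ONE AND DIRECT EVIDENCE

The normal approximation above is not uniform near $(\mu,r)=(1,0)$. A variance inequality replaces it there.

*Proof of Theorem 6(a).* By Theorem 2(b) with $\bar\mu=1/2$ and Appendices A and B, we may assume $\mu\ge1/2$, $r\le\bar r$, and $\lambda$ large. Put $n=n^\star\asymp\lambda$, $x=\lambda-2\log n$, and $p=\Pr(S_n\ge x)$. By (3), $p\ge1-\beta-n^{-2}$. We claim that

$$\Pr(S_n\ge\lambda-5\log n)\ge1-\beta+n^{-2}.\tag{17}$$

This is immediate if $p\ge1-\beta/2$. Otherwise, let $S_n'$ be obtained by resampling one observation. The Efron–Stein inequality and symmetry give

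$$c\le p(1-p)\le n\Pr(S_n<x\le S_n').$$

If $r\ge n^{-2}$, then $|S_n-S_n'|\le b\le3\log n$. If $r<n^{-2}$, then $|S_n-S_n'|\le\kappa$ except with probability at most $2n^{-2}$. In either case,

$$\Pr(x-3\log n\le S_n<x)\ge c/n-2n^{-2}\ge2n^{-2},$$

which proves (17).

A summand $Y$ of $S_n$ satisfies

$$\mathbb Ee^{-Y/2}=1-\mu+\mu\big[\sqrt{r\alpha}+\sqrt{(1-r)(1-\alpha)}\big]\le e^{-c}.$$

By Markov's inequality, $\lceil C\log n\rceil$ further observations add at least $6\log n$, except with probability at most $n^{-2}$. The total then exceeds $\lambda+\log4$ with probability at least $1-\beta$. Now apply (1), (4), and the monotonicity of the power of $\chi_{\delta/4}$. □

*Proof of Theorem 6(b).* Here $P$ may have any risk below $\alpha$. Fix $G'<G(P)$. By continuity, $\mathbb E_P\log(1+vZ)>G'$ on some closed interval $I\subset[0,1/(1-\alpha))$ of positive length. Jensen's inequality gives

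$$\log\mathcal E_n\ge\log\big((1-\alpha)|I|\big)+\sum_{i=1}^n\frac1{|I|}\int_I\log(1+vZ_i)\,dv .$$

The summands are bounded and i.i.d. Applying the strong law and letting $G'\uparrow G(P)$ gives $\liminf_n n^{-1}\log[\mathcal E_n/(4n)]\ge G(P)$ almost surely. The claim follows. □

## D LOWER BOUNDS

We finish by showing that neither cost can be reduced. The excess of a valid or conditionally valid certifier is nonnegative by Lemma 1, so we may assume that $\lambda$ is large.

### D.1 ARBITRARY VALID CERTIFIERS

The proof constructs many alternatives that all require power at the same sample size. Each uses part of the null probability, and their contributions have bounded overlap.

*Proof of Theorem 2(c).* Let $R=\mathcal R(\phi)$. We may assume $R\le\kappa^{-1}\log\lambda$, since otherwise the claim holds.

*Step 1: the alternatives.* Put

$$n=\Big\lceil\frac{2\lambda}{\kappa\bar\mu}\Big\rceil,\qquad J=\lfloor\sqrt\omega\rfloor,\qquad r_j=\frac{j^2}\lambda\quad(1\le j\le J),\qquad x=\lambda_0+\kappa R+C_2 ,$$

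where $C_2$ exceeds the bounded error in (13). Since $1/\lambda\le r_j\le1/(\sqrt\lambda\log\lambda)$, (16) gives $\mathrm{kl}(r_j,\alpha)=\kappa+O(\lambda^{-1/2})$.

At risk $r_j$, the expression $n\mu D-z\sqrt{n\mu W}$ is continuous in $\mu$ and equals $\kappa n\mu+O(\sqrt\lambda)$. It therefore takes the value $x$ at some

$$\mu_j=\bar\mu/2+O(\lambda^{-1/2}).$$

For the parameters $(\mu_j,r_j)$, (13) gives $g(M^\star+R)\le x=g(n\mu_j)$. Both arguments have order $\lambda$, where $g$ is increasing. Hence $n\ge n^\star(\mu_j,r_j)+R/\mu_j$, and $\phi_n$ has power at least $1-\beta$ at every $Q_{\mu_j,r_j}$.

Restrict $\phi_n$ to three-point samples and average it over samples with equal counts. This gives a test $\psi(N,K)$ with the same expectation under every $Q_{\nu,q}$.

*Step 2: a common boundary.* Fix $j$, write $(\mu,r)=(\mu_j,r_j)$, and abbreviate $T=T(N,K)$. We show that, for every $y$,

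$$\Pr(T\ge y)\le\Pr(S_n\ge y)+C/\sqrt\lambda.\tag{18}$$

By the Chebyshev and Markov inequalities, $|N-M|\le M^{3/4}$ and $K\le n/2$, except with probability $O(\lambda^{-1/2})$. When these bounds hold, use (1), the inequality $\mathrm{kl}(q,r)\le(q-r)^2/[r(1-r)]$, and $r\sqrt M\le C$ to obtain

$$T-S_n\le\frac{(K-Nr)^2}{Nr(1-r)}\le\xi(K),\qquad\text{where }\ \xi(K)=C\Big[1+\frac{(K-Mr)^2}{Mr}\Big].$$

Since $K\sim\mathrm{Bin}(n,\mu r)$, we have $\mathbb E\xi(K)\le C$.

Given $K=k\le n/2$, the count $N-k$ is binomial with $n-k$ trials. Its success probability $\mu(1-r)/(1-\mu r)$ is bounded away from zero and one, so its atoms are at most $C/\sqrt\lambda$. As $S_n=aN-bk$ and $a\ge\kappa/2$,

$$\Pr\big(y-\xi(k)\le S_n<y\mid K=k\big)\le C[1+\xi(k)]/\sqrt\lambda .$$

Averaging over $K$ proves (18).

Now let $y=x+C_3$ and $\mathcal A=\{(m,k):T(m,k)<y,\ m\ge\lambda/(2\kappa)\}$. Each alternative has $\Pr(N<\lambda/(2\kappa))=O(1/\lambda)$. For a large constant $C_3$, (12) and (18) show that each gives $\mathcal A^c$ probability at most $1-\beta-\lambda^{-1/2}$. The power requirement therefore forces

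$$\sum_{(m,k)\in\mathcal A}\psi(m,k)\,w_{\mu_j}(m)f_{m,r_j}(k)\ge\lambda^{-1/2}\qquad(1\le j\le J).\tag{19}$$

*Step 3: bounding the overlap.* We have $f_{m,r_j}(k)=f_m(k)\,e^{T(m,k)-m\,\mathrm{kl}(k/m,r_j)}$ and $\mathrm{kl}(q,r)\ge(\sqrt q-\sqrt r)^2$. On $\mathcal A$, where $m/\lambda\ge1/(2\kappa)$, this gives

$$\sum_jf_{m,r_j}(k)\le e^yf_m(k)\sum_j\exp\Big\{-\frac m\lambda\big(j-\sqrt{k\lambda/m}\big)^2\Big\}\le Ce^yf_m(k).\tag{20}$$

Let $\nu_-$ and $\nu_+$ be the smallest and largest $\mu_j$. As a function of $\theta=\log[\nu/(1-\nu)]$, the quantity $\log w_\nu(m)$ has second derivative in $[-n/4,0]$. Between the corresponding values $\theta_-$ and $\theta_+$, it therefore exceeds its chord by at most $n(\theta_+-\theta_-)^2/32\le C$. Hence

$$w_{\mu_j}(m)\le C\,[w_{\nu_-}(m)+w_{\nu_+}(m)]\qquad\text{for all }j,m.\tag{21}$$

Sum (19) over $j$, and apply (20), (21), and validity at the two means $\nu_\pm$:

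$$\frac J{\sqrt\lambda}\le Ce^y\big(\mathbb E_{\nu_-,\alpha}\psi+\mathbb E_{\nu_+,\alpha}\psi\big)\le Ce^{y-\lambda}\le\frac{Ce^{\kappa R}}{\sqrt\lambda}.$$

Thus $\kappa R\ge\log J-C\ge\frac12\log\omega-C$. □

### D.2 CONDITIONALLY VALID CERTIFIERS

For conditional tests, a single error-free population gives the larger bound.

*Proof of the lower bound in Theorem 3.* Take $r=0$ and any $\mu\le\bar\mu$. Apply the Neyman–Pearson lemma given the exposures. At $Q_{\mu,0}$, a conditionally valid test has power at most

$$\mathbb E\chi_\delta(N,0)=\mathbb E\min\{1,e^{S_n-\lambda}\}\le\Pr(S_n\ge\lambda)+C/\sqrt M,$$

where the last step sums (11) over unit intervals below $\lambda$. By (12), this power is below $1-\beta$ whenever $g(M)\le\lambda-C$ for a suitable constant. By (13), with $D=\kappa$, that condition holds for

$$0\le M-M^\star\le\frac{\log\lambda}{2\kappa}-C .$$

Consecutive budgets change $M$ by $\mu\le1$, so $\mu(n_\phi-n^\star)\ge(2\kappa)^{-1}\log\lambda-C$. □
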